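# Optimal multiple testing of cross-covariance functions, with applications to network recovery from fewer than log p subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional covariance network on $p$ nodes can be estimated by testing the Hilbert–Schmidt norm of each cross-covariance function. This statistic uses the whole curve and has therefore been regarded as losing no information. We ask how much information $n$ pairs of Gaussian curves carry about an edge when their eigenvalues and eigenfunctions are unknown. If the $r$th principal component scores have correlation at least $\rho_r$, for any nonincreasing sequence $(\rho_r)$, the answer up to constants is
$$\mathcal I_n=\sum_{r\ge1}\frac{n^2\rho_r^4}{1+n\rho_r^2+r^2/n}.$$
Edges can be discovered under false discovery rate control if and only if $\mathcal I_n\gtrsim\log p$. A rotation test, valid at every sample size, attains this limit. For separable covariances with many components and $p$ polynomial in $n$, the detection boundary is $n^{-5/8}(\log p)^{1/4}$, whereas the Hilbert–Schmidt procedure needs correlations of order $(\log p/n)^{1/2}$. For a fixed correlation, the necessary and sufficient number of subjects is of order $\sqrt{\log p}$.

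## 1 Introduction

Brain imaging and time-course expression studies record $p$ curves $\mathbf X_i(\cdot)=\{X_{i1}(\cdot),\dots,X_{ip}(\cdot)\}^{\rm T}$ on each of $n$ subjects, often with $p$ much larger than $n$. The functional covariance network joins nodes $j$ and $k$ when $\Sigma_{jk}(u,v)={\rm Cov}\{X_{ij}(u),X_{ik}(v)\}$ is not identically zero. Fang, Jiang and Qiao (2024), henceforth FJQ, estimate it by testing the $Q=p(p-1)/2$ hypotheses
$$H_{0,jk}:\Sigma_{jk}=0\quad\text{vs}\quad H_{1,jk}:\Sigma_{jk}\ne0 \tag{1}$$
with the Hilbert–Schmidt statistics $n\|\widehat\Sigma_{jk}\|_{\mathcal S}^2$. They emphasize that this avoids the information loss of dimension reduction.

Our question comes from their simulation design. It has the separable form
$$\Sigma_{jk}(u,v)=\Pi_{jk}\sum_{r=1}^d r^{-2}\phi_r(u)\phi_r(v), \tag{2}$$
with $d=10$. Here all $d$ pairs of scores are equally correlated, yet the Hilbert–Schmidt norm is dominated by the first pair. When $d=\infty$, the law of an edge is even singular with respect to the product of its marginals. Exploiting this would seem to require infinitely many eigenfunctions, of which only about $\sqrt n$ can be estimated. How weak an edge, then, can be discovered, and from how few subjects?

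In this paper, we answer this question up to constants for Gaussian curves. We make three contributions.

- First, we construct a procedure that controls the false discovery rate (FDR) at every $n$ and $p$, for every covariance structure. It finds most edges once an explicit quantity $\mathcal I_n$ exceeds a multiple of $\log p$. When $\log p\gtrsim\log n$, it needs no knowledge of the signal.
- Second, we prove a matching lower bound for every monotone sequence of score correlations, uniformly in the number of components. Both bounds allow the components of the two curves to be misaligned.
- Third, we show that the Hilbert–Schmidt procedure can be suboptimal by a power of $n$. We also show that the familiar requirement $n\gtrsim\log p$ can be removed exactly when the score correlations are not square summable.

Our work draws on multiple testing, minimax testing and functional principal component analysis (FPCA). Network tests for scalar variables detect signals of order $(\log p/n)^{1/2}$ (Liu, 2013; Cai and Liu, 2016). For one pair of curves, Kokoszka et al. (2008) sum the squared correlations of a fixed number of scores, and our statistic is a banded, growing version of theirs. Minimax rates are known for a scalar response (Hilgert et al., 2013). The closest lower bound is that of Ramdas et al. (2016), which treats vectors of dimension $O(n)$ at a fixed level, using identity marginal covariances. Spectral normalization is known to improve kernel tests (Hagrass et al., 2024), and singularity is known to permit near-perfect classification of curves (Delaigle and Hall, 2012; Berrendero et al., 2018).

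The quantity $r^2/n$ is the squared-error rate for the $r$th eigenfunction (Hall and Horowitz, 2007; Wahl, 2022; Yan and Yao, 2026). We also need it when it exceeds one. In that range we use the random matrix picture in which an eigenvector spreads over its neighbours (Ledoit and Péché, 2011; Allez and Bouchaud, 2014). To our knowledge, the formula for $\mathcal I_n$ and the resulting rates are new.

Section 2 gives the procedure and its guarantees. Section 3 gives the lower bounds, Section 4 evaluates them in two models, and Section 5 discusses their scope. The proofs are in the Supplementary Material.

We write $I(\cdot)$ for an indicator, $\|\cdot\|$ for a Hilbert space or operator norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. KL and MI denote Kullback–Leibler divergence and mutual information. The constants $c,C>0$ may change between occurrences, and $\lesssim,\asymp$ denote inequality and equality up to such constants.

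## 2 Test with standardized scores

### 2.1 Testing a single edge

Write the Karhunen–Loève expansion as $X_{ij}=\mu_j+\sum_r\omega_{jr}^{1/2}\xi_{ijr}\phi_{jr}$, with nonincreasing eigenvalues, $\omega_{j1}>0$, and scores of unit variance. Let $R_{jk}$ have entries $R_{jk,rr'}=\mathbb E(\xi_{ijr}\xi_{ikr'})$, set to zero if either eigenvalue vanishes.

A *profile* is a sequence $0.9\ge\rho_1\ge\rho_2\ge\dots\ge0$ with $\rho_1>0$. Let $d\le\infty$ be its number of nonzero terms, and let $\gamma\in[0,1/2]$. We use three conditions.

**Condition 1.** $\mathbf X_1,\dots,\mathbf X_n$ are i.i.d. Gaussian elements of $L_2(\mathcal U)^p$, and $n\ge7$.

**Condition 2.** For a constant $K\ge2$ and all $j,r$, we have $\omega_{jr}-\omega_{j,r+1}\ge\omega_{jr}/(Kr)$ and $\sum_{l>r}\omega_{jl}\le Kr\omega_{jr}$.

**Condition 3.** For each edge $(j,k)$, we have $R_{jk,rr'}^2\ge\rho_r^2\pi_{rr'}$ for some nonnegative array $(\pi_{rr'})$ that has row sums one, has column sums at most one, and vanishes when $|r-r'|>\gamma r$.

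Condition 2 follows from the usual eigengap assumption, which is Condition 11 of FJQ. It also allows exponential decay and finite rank. For $\gamma=0$, Condition 3 simply says that $|R_{jk,rr}|\ge\rho_r$. For $\gamma>0$, this correlation may be spread over neighbouring components. No relation between the eigenfunctions of different nodes is assumed.

Define
$$w_r=1+\gamma r+\frac{r^2}{n},\qquad \mathcal I_n=\sum_{r\ge1}\frac{n^2\rho_r^4}{n\rho_r^2+w_r}. \tag{3}$$

To construct the test, put $m=\lfloor(n-1)/3\rfloor$ and $N=\lfloor m/2\rfloor$. Take $3m$ orthonormal contrasts of the subjects. These are i.i.d. and centred, with the original covariance. Divide them into three folds of size $m$.

For $j<k$, perform FPCA of node $j$ on the first fold and of node $k$ on the second. Let $\mathbf x_l\in\mathbb R^m$ contain the standardized scores $\hat\omega_{jl}^{-1/2}\langle\cdot,\hat\phi_{jl}\rangle$ of node $j$ on the third fold, with $\mathbf x_l=0$ if $\hat\omega_{jl}=0$. Define $\mathbf y_l$ likewise for node $k$. For weights $W\in[0,1]^{N\times N}$ and $O\in SO(m)$, set
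$$T_W(O)=\frac1m\sum_{l,l'\le N}W_{ll'}\Big\{(\mathbf x_l^{\rm T}O\mathbf y_{l'})^2-\frac{\|\mathbf x_l\|^2\|\mathbf y_{l'}\|^2}{m}\Big\}.$$
We calibrate by rotation (Langsrud, 2005). For a finite family $\mathcal W$ of weights and a Haar distributed $O$, let
$${\rm pv}_{jk}=|\mathcal W|\min_{W\in\mathcal W}\mathbb P_O\{T_W(O)\ge T_W(\mathbf I)\}. \tag{4}$$

Let $J=\lceil\log_2n\rceil$. Our default family $\mathcal W_n$ consists of the bands $W_{ll'}=a_lI(|l-l'|<b_l)$. Here $a_l\in\{1,2^{-1},\dots,2^{-J},0\}$ is nonincreasing, $b_l\in\{1,2,4,\dots,2^J\}$ is nondecreasing, and both are constant on each range $2^\nu\le l<2^{\nu+1}$. Counting monotone sequences gives $|\mathcal W_n|\le16n^4$.

**Theorem 1.** *Suppose that Condition 1 holds, and let $\alpha,\beta\in(0,1)$.*

*(i) Under $H_{0,jk}$, $\mathbb P({\rm pv}_{jk}\le\alpha)\le\alpha$.*

*(ii) Suppose that Conditions 2 and 3 also hold. There are $C=C(K,\beta)$ and $W^*\in\mathcal W_n$, the latter depending only on $(n,K,\beta,\gamma)$ and the profile, with the following property. If $W^*\in\mathcal W$ and $\mathcal I_n\ge C\log(2|\mathcal W|/\alpha)$, then $\mathbb P({\rm pv}_{jk}\le\alpha)\ge1-\beta$ for every edge $(j,k)$.*

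**Remark 1.** The $r$th term of (3) has order $\min(n\rho_r^2,\,n^2\rho_r^4/w_r)$. The first expression is the information in a known pair of scores. The second is what remains when a score can only be located among $w_r$ neighbours. The term $r^2/n$ in $w_r$ is the cost of not knowing the eigenfunctions, and it keeps $\mathcal I_n$ finite in singular models.

### 2.2 Multiple testing of all edges

We combine (4) with the step-up rule of Benjamini and Yekutieli (2001).

**Algorithm 1.**

1. Compute ${\rm pv}_{jk}$ for all $j<k$, and sort the values as ${\rm pv}_{(1)}\le\dots\le{\rm pv}_{(Q)}$.
2. With $H_Q=\sum_{q\le Q}q^{-1}$, find the largest $\hat q$ such that ${\rm pv}_{(\hat q)}\le\alpha\hat q/(QH_Q)$. Put $\hat q=0$ if there is none.
3. Reject the hypotheses with the $\hat q$ smallest p-values.

Let FNR be the expected fraction of the edges that are missed.

**Theorem 2.** *Under Condition 1, Algorithm 1 has ${\rm FDR}\le\alpha$. Under Conditions 1–3, it has ${\rm FNR}\le\beta$ whenever $W^*\in\mathcal W$ and $\mathcal I_n\ge C(K,\beta)\log(p|\mathcal W|/\alpha)$.*

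For a known profile and fixed $\alpha$, the choice $\mathcal W=\{W^*\}$ gives the requirement $\mathcal I_n\gtrsim\log p$. The choice $\mathcal W=\mathcal W_n$ involves no unknown quantity, and gives the same requirement when $\log p\gtrsim\log n$.

## 3 Lower bounds

Call a possibly randomized procedure *basis-free* if it uses the data only through the Gram matrices $(\langle X_{ij},X_{i'j}\rangle)_{i,i'\le n}$, $j\le p$. Both Algorithm 1 and the procedure of FJQ are basis-free.

The next two theorems hold for **all** procedures when $d$ is finite, however large. They hold for basis-free procedures when $d=\infty$.

**Theorem 3.** *For each $\beta\in(0,1)$ there is $c=c(\beta)>0$ such that the following holds. If $\mathcal I_n\le c\log(2/\alpha)$, any test of (1) that has level $\alpha$ under Conditions 1–2 has power at most $\alpha+\beta$ at some alternative satisfying Conditions 1–3.*

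**Theorem 4.** *For each $\beta\in(0,1)$ there are $c,p_0>0$, depending only on $\beta$, such that the following holds. If $p\ge p_0$, $1\le s\le p/2$ and $\mathcal I_n\le c\log p$, any procedure has ${\rm FDR}+{\rm FNR}\ge1-\beta$ for some network with exactly $s$ edges satisfying Conditions 1–3.*

For $\gamma=0$, a constant profile and a basis-free procedure, the unfavourable model in these theorems is exactly (2).

The Hilbert–Schmidt procedure meets a stricter limit, set by the largest canonical correlation alone.

**Proposition 1.** *Suppose that Conditions 1–2 hold, $n,p\to\infty$, and the number of edges lies between $1$ and $p^{2-\epsilon}$ for a fixed $\epsilon>0$. If $n\max_{j<k}\|R_{jk}\|^2=o(\log p)$, then Algorithm 1 of FJQ has $\liminf({\rm FDR}+{\rm FNR})\ge1$.*

## 4 Applications

Fix $\alpha$ and $\beta$. We call a signal strength or sample size *critical* if Theorem 2 applies above a constant multiple of it and Theorem 4 applies below another.

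### 4.1 Separable covariance networks

**Corollary 1.** *Let $\rho_r=\rho I(r\le d)$ and $\gamma=0$, as in (2). Then*
$$\mathcal I_n\asymp\min\{dn\rho^2,\ dn^2\rho^4,\ n^2\rho^3,\ n^{5/2}\rho^4\}.$$
*For $d\ge n$, the critical correlation is*
$$\rho^*=\max\{n^{-5/8}(\log p)^{1/4},\ n^{-2/3}(\log p)^{1/3}\}.$$

By Proposition 1, the Hilbert–Schmidt procedure needs $\rho\gtrsim(\log p/n)^{1/2}$ for every $d$. It is therefore suboptimal in rate as soon as $d\to\infty$. In the regime $p\lesssim n^\kappa$ of FJQ, with $d\ge\sqrt n$, it loses a factor $n^{1/8}(\log p)^{1/4}$.

**Remark 2.** Some gain survives severe misalignment. For $\gamma=1/2$ and $d\ge n$, we have $\mathcal I_n\asymp n^2\rho^4\log\{1+n/(1+n\rho^2)\}$. If $\log p\asymp\log n$, the critical correlation is then $n^{-1/2}$, with no logarithmic factor.

### 4.2 Networks with decaying score correlations

**Corollary 2.** *For a fixed profile and fixed $\gamma$, $\mathcal I_n/n$ increases to $\sum_r\rho_r^2$. Hence $o(\log p)$ subjects suffice if and only if $\sum_r\rho_r^2=\infty$. For $\rho_r=\rho_1r^{-\upsilon}$, the critical number of subjects is as follows.*

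| Decay | $\gamma=0$ | fixed $\gamma>0$ |
|---|---|---|
| $0\le\upsilon<1/2$ | $(\log p)^{(1+\upsilon)/(2-\upsilon)}$ | $(\log p)^{1/2+\upsilon}$ |
| $\upsilon=1/2$ | $\log p/\log\log p$ | $\log p/\log\log p$ |
| $\upsilon>1/2$ | $\log p$ | $\log p$ |

In particular, a constant profile needs $\sqrt{\log p}$ subjects, up to constants, for every $\gamma$. Cutting a profile at any finite $d\ge n$ changes $\mathcal I_n$ by at most a factor of five. After such a cut, the table is a lower bound for all procedures.

## 5 Discussion

Theorems 1–4 determine the order of the evidence that an edge can provide, but not the sharp constant. The sample splitting and the search over $\mathcal W_n$ serve the proofs, and we have not assessed their cost numerically.

The lower bounds for arbitrary procedures allow different nodes to have unrelated eigenfunctions. A procedure that is told of a common basis, as in the model of Zapata et al. (2022), is not subject to them. Extending the upper bounds to non-Gaussian curves, discretely observed curves and functional graphical models remains open.

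---

# Supplementary material

Section A proves the main results, and Section B proves the lemmas stated there. We use the following known facts.

**(F1)** For $v\ge4$, $SO(v)$ with the Frobenius metric has Ricci curvature $(v-2)/4\ge v/8$. Suppose a law on it has density proportional to $e^{-U}$ with ${\rm Hess}\,U\succeq-v/16$. By the Bakry–Émery criterion, $\log\mathbb Ee^{f-\mathbb Ef}\le8\|f\|_{\rm Lip}^2/v$ (Anderson et al., 2010, Section 4.4).

**(F2)** Let $q$ be a quadratic form, with matrix $H$, in the entries of a Haar element of $SO(m)$, $m\ge4$. By (F1) and Adamczak (2015),
$$\mathbb P(q-\mathbb Eq\ge t)\le2\exp\{-c\min(m^2t^2/\|H\|_{\rm F}^2,\ mt/\|H\|)\}.$$

**(F3)** A standard Gaussian matrix $G$ with $m$ rows satisfies $\mathbb E\|G\Sigma^{1/2}\|^4\le C(m\|\Sigma\|+{\rm tr}\,\Sigma)^2$. If it has $v\le m$ columns, then $\|G^{\rm T}G-m\mathbf I\|\le8\sqrt{mv}$ with probability at least $1-2e^{-v/2}$ (Vershynin, 2018, Chapters 7–8). If $v\le m/2$ and $m\ge10$, then $\mathbb Es_{\min}(G)^{-4}\le Cm^{-2}$ (Halko et al., 2011, Proposition 10.4).

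**(F4)** If $k$ vectors have norm at least $t$, at most $\binom{k}{\lfloor k/2\rfloor}$ of their $2^k$ signed sums lie in any open ball of radius $t$ (Kleitman, 1970).

**(F5)** If $G,Z$ are standard Gaussian and $Z$ is independent of $(U,G)$, then ${\rm MI}(U;\rho G+\sqrt{1-\rho^2}Z)\le\rho^2{\rm MI}(U;G)$. This is the entropy-decay form of the Gaussian logarithmic Sobolev inequality.

**(F6)** For any event $E$, $P_1(E)\le\{{\rm KL}(P_1\|P_0)+\log2\}/\log\{1/P_0(E)\}$.

The terms of (3) are nonincreasing. The first $n$ of them sum to at least $n^2\rho_n^4/4$, and the rest sum to at most $n^2\rho_n^4$. Thus, for $N_0\le n$,
$$\frac{n^2\rho_n^4}{4}\le\mathcal I_n\le5n^2,\qquad \sum_{r\le N_0}\frac{n^2\rho_r^4}{n\rho_r^2+w_r}\ge\frac{N_0}{5n}\,\mathcal I_n. \tag{S.1}$$

## A Proofs of main theoretical results

### A.1 Proof of Theorem 1

We need three lemmas, which are proved in Sections B.1–B.3. In the first two, $\Sigma$ has eigenpairs $(\omega_r,\phi_r)$ satisfying Condition 2, and $\widehat\Sigma$ is the empirical second moment of $m$ independent $N(0,\Sigma)$ curves. Put
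$$A_{lr}=(\omega_r/\hat\omega_l)^{1/2}\langle\hat\phi_l,\phi_r\rangle,$$
with $A_{lr}=0$ if $\hat\omega_l=0$. Constants and $O_{\rm p}$ terms in these two lemmas depend only on $K$.

**Lemma A1.** *Let $m\ge10$ and $r\le m/2$.*

*(i) If $\omega_r>0$, then $\Lambda_r=\|(\widehat\Sigma+\omega_r)^{-1/2}\Sigma^{1/2}\|^2$ satisfies $\mathbb E\Lambda_r^2\le C$.*

*(ii) The matrix formed by the first $r$ rows of $A$ has norm $O_{\rm p}(1)$.*

*(iii) Up to sign, the first row of $A$ is within $O_{\rm p}(m^{-1/2})$ of $(1,0,\dots)$ in $\ell_2$.*

**Lemma A2.** *Let $\kappa\ge\kappa_0(K)$, $m\ge\kappa^4$, $r\le m/\kappa^2$ and $\omega_r>0$. Put $\mathcal L_r=\{l:|l-r|\le\kappa^2(1+r^2/m)\}$. Then $\sum_{l\in\mathcal L_r}A_{lr}^2\ge1/4$ with probability at least $1-C/\kappa$.*

**Lemma A3.** *For each $\epsilon>0$ there is $\delta>0$ with the following property. Let $(v_{rr'})$ be a finite array in a Hilbert space, and let $0\le t_{rr'}\le\|v_{rr'}\|^2$ have total $t$. If every row and column sum of $(t_{rr'})$ is at most $\delta t$, then, for independent uniform signs,*
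$$\mathbb P\Big(\Big\|\sum_{r,r'}\varepsilon_r\varepsilon'_{r'}v_{rr'}\Big\|^2\ge\delta t\Big)\ge1-\epsilon.$$

**Proof of Theorem 1(i).** Let $\mathsf X,\mathsf Y$ have columns $\mathbf x_l,\mathbf y_l$, $l\le N$. Under $H_{0,jk}$, given $\mathsf X$ and the first two folds, the rows of $\mathsf Y$ are i.i.d. centred Gaussian. So $O\mathsf Y$ has the same conditional law as $\mathsf Y$ for each $O\in SO(m)$. Each rotation p-value is therefore valid, and a union bound over $\mathcal W$ gives the claim. $\square$

**Proof of Theorem 1(ii).** Constants now depend on $(K,\beta)$. It suffices to show that, once $\mathcal I_n\ge C$, the rotation p-value of $W^*$ is at most $2e^{-c\mathcal I_n}$ with probability at least $1-\beta$. By (S.1) we may assume that $n$ is large. Put $\epsilon=\beta/10$.

Let $A,A'$ be the first $N$ rows of the matrices defined above, for node $j$ on fold one and node $k$ on fold two. They are independent. Given these folds, the cross-covariance matrix of the standardized scores is $\Theta=ARA'^{\rm T}$, where $R=R_{jk}$. Steps 1 and 2 construct $W=W^*$ such that
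$$\|W\|_{\rm F}^2\le C\mathcal I_n,\qquad \mathbb P(mS\ge c\mathcal I_n)\ge1-2\epsilon,\qquad\text{where }S=\sum_{l,l'}W_{ll'}\Theta_{ll'}^2. \tag{S.2}$$

Fix $\kappa$ so that the failure probability in Lemma A2 is at most $\epsilon/4$, and take $\delta$ from Lemma A3. Set
$$h=\lceil20\kappa^2\rceil,\quad N_0=\Big\lfloor \frac m{4h}\Big\rfloor,\quad u_r=\frac{n\rho_r^2}{n\rho_r^2+w_r},\quad t_0=\sum_{r\le N_0}u_r\rho_r^2.$$
Then $u_r$ is nonincreasing and $\sum_ru_r^2w_r\le\mathcal I_n$. By (S.1), $nt_0\ge c\mathcal I_n$.

*Step 1: the case $\rho_1^2>\delta t_0/2$.* Let $W_{11}=1$ and let all other weights be zero. Since $\gamma<1$, Condition 3 gives $|R_{11}|\ge\rho_1$. Lemma A1(iii) and $\|R\|\le1$ give $|\Theta_{11}|\ge\rho_1-O_{\rm p}(m^{-1/2})$. As $n\rho_1^2\ge c\mathcal I_n$ is large, (S.2) follows.

*Step 2: the case $\rho_1^2\le\delta t_0/2$.* For $2^\nu\le l<2^{\nu+1}$, let $a_l$ be the smallest positive admissible value that is at least $u_{\lceil2^\nu/h\rceil}$. Let $b_l$ be the smallest admissible value that is at least $\min(h^3w_{2^{\nu+1}},2^J)$. Then
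$$a_l\le2u_{\lceil l/(2h)\rceil}+1/n,\qquad b_l\le\min\{Cw_{\lceil l/(2h)\rceil},\,2n\}.$$
Hence $\|W\|_{\rm F}^2\le2\sum_la_l^2b_l\le C\mathcal I_n$.

Suppose that $r\le N_0$, $|r'-r|\le\gamma r$, $l\in\mathcal L_r$ and $l'\in\mathcal L_{r'}$. Since $\kappa^2r^2/m\le r/80$ and $r'\le3r/2$, we have $l,l'\le N$ and $r/h\le l\le hr$. Also $|l-l'|<hw_r\le h^3w_l$. Therefore $W_{ll'}\ge u_r$.

Call $(r,r')$ good if $r\le N_0$ and the conclusion of Lemma A2 holds for both $(A,r)$ and $(A',r')$. Define
$$v_{rr'}=R_{rr'}\big(W_{ll'}^{1/2}A_{lr}A'_{l'r'}\big)_{l,l'\le N},\qquad t_{rr'}=\tfrac1{16}u_r\rho_r^2\pi_{rr'}I\{(r,r')\text{ is good}\}.$$
Then $t_{rr'}\le\|v_{rr'}\|_{\rm F}^2$. By Lemma A2 and Markov's inequality, $t=\sum t_{rr'}\ge t_0/32$ with probability at least $1-\epsilon$. On this event, all row and column sums are at most $\rho_1^2/16\le\delta t$.

Reflecting any of the eigenfunctions preserves the law of each training fold. Hence $S$ has the law of $\|\sum\varepsilon_r\varepsilon'_{r'}v_{rr'}\|_{\rm F}^2$, with signs independent of $(A,A')$. On each side we merge all indices above $n$ into a single index, which makes the array finite. Lemma A3 now gives (S.2).

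*Step 3: the third fold.* Condition on training folds for which $mS\ge c\mathcal I_n$ and $\|A\|,\|A'\|\le C$. By Lemma A1(ii), these have probability at least $1-3\epsilon$. Gaussian moment identities give
$$\mathbb ET_W(\mathbf I)=m^{-1}(m+2)(m-1)S\ge mS.$$
The gradient of $T_W(\mathbf I)$ in $\mathsf X$ has squared norm at most
$$\frac{8\|\mathsf Y\|^2}{m^2}\sum_{l,l'}W_{ll'}^2(\mathbf x_l^{\rm T}\mathbf y_{l'})^2+\frac8{m^4}\sum_l\|\mathbf x_l\|^2\Big(\sum_{l'}W_{ll'}\|\mathbf y_{l'}\|^2\Big)^2.$$
We have $\{\mathbb E(\mathbf x_l^{\rm T}\mathbf y_{l'})^4\}^{1/2}\le C(m+m^2\Theta_{ll'}^2)$. By (F3), the Cauchy–Schwarz inequality and $N\le m$, the display has expectation at most $C(\|W\|_{\rm F}^2+mS)\le CmS$. The same bound holds for the gradient in $\mathsf Y$.

The Gaussian Poincaré inequality and Chebyshev's inequality now give $T_W(\mathbf I)\ge mS/2\ge c\mathcal I_n$, with probability at least $1-C/\mathcal I_n$.

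Finally, $T_W(O)$ is a centred quadratic form in $O$ with matrix
$$H=m^{-1}(\mathsf X\otimes\mathsf Y)\,{\rm diag}(W_{ll'})\,(\mathsf X\otimes\mathsf Y)^{\rm T}.$$
With probability at least $1-\epsilon$, both $\|\mathsf X\|^2$ and $\|\mathsf Y\|^2$ are at most $Cm$. Then $\|H\|\le Cm$ and $\|H\|_{\rm F}^2\le Cm^2\mathcal I_n$. So (F2) bounds the rotation p-value by $2e^{-c\mathcal I_n}$. $\square$

### A.2 Proof of Theorem 2

The step-up rule controls the FDR for valid p-values under arbitrary dependence (Benjamini and Yekutieli, 2001, Theorem 1.3). It rejects every hypothesis with ${\rm pv}_{jk}\le\alpha/(QH_Q)$. Apply Theorem 1(ii) at this level and average over the edges. $\square$

### A.3 Proofs of Theorems 3 and 4

Let all means be zero and let $\omega_{jr}=r^{-2}I(r\le d)$, which satisfies Condition 2. Write $\Omega={\rm diag}(r^{-2})_{r\le d}$ and $c_0=10^{-6}$.

Divide the indices into consecutive blocks. The block starting at $r$ has length
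$$v=\max\big[1,\ \big\lfloor c_0\max\{\gamma r,\ \min(n,r^2/n)\}\big\rfloor\big]\le r,$$
except that the last block is cut at $d$. Call the block *mixed* if $\gamma r\ge\min(n,r^2/n)$.

Let $G,Z$ be independent $n\times d$ standard Gaussian matrices. On the block $\mathcal B$ starting at $r$, put
$$G'_{\mathcal B}=\rho_rG_{\mathcal B}O_{\mathcal B}+(1-\rho_r^2)^{1/2}Z_{\mathcal B}.$$
Here $O_{\mathcal B}$ is an independent Haar orthogonal matrix if $\mathcal B$ is mixed, and is the identity otherwise. Given these matrices, curves with score matrices $G,G'$ satisfy Condition 3, with $\pi_{rr'}$ the squared entries of $O_{\mathcal B}$ and $\pi_{rr}=1$ for $r>d$. Their Gram matrices are $M=G\Omega G^{\rm T}$ and $M'=G'\Omega G'^{\rm T}$. The next lemma is proved in Section B.4.

**Lemma A4.** *${\rm MI}(M;M')\le C(\mathcal I_n+\mathcal I_n^{1/2})$ for an absolute constant $C$.*

If $d<\infty$, draw the eigenfunctions of the nodes as independent Haar bases of a fixed $d$-dimensional space. Given all scores, the data matrices are then independent, and each is uniform among the matrices with its Gram matrix. So the data can be simulated from the Gram matrices, in the same way under every hypothesis. It therefore suffices to treat basis-free procedures.

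**Proof of Theorem 3.** The divergence of the law of $(M,M')$ from its null law is ${\rm MI}(M;M')$. By (F6), the average power is at most $C(1+\mathcal I_n)/\log(1/\alpha)$. This is at most $\beta$ if $c$ is small and $\alpha\le\alpha_0(\beta)$. For $\alpha>\alpha_0(\beta)$, Pinsker's inequality bounds the average power by $\alpha+\{{\rm MI}(M;M')/2\}^{1/2}$. This is at most $\alpha+\beta$ for small $c$. $\square$

**Proof of Theorem 4.** Put $k=\lfloor p/2\rfloor$ and $\delta=\beta/2$. Join nodes $1,\dots,s$ to distinct, uniformly chosen nodes in $\{k+1,\dots,2k\}$. Couple each joined pair as above, independently across pairs, and leave the other nodes independent.

Let $P_1$ be the joint law of the matching and the Gram matrices. Let $P_0$ be the law under which the matching and all Gram matrices are independent. Then ${\rm KL}(P_1\|P_0)=s\,{\rm MI}(M;M')$.

Let $E$ be the event that the false discovery proportion and the fraction of missed edges are both at most $1-\delta$. On $E$, at most $s/\delta$ pairs are rejected, and at least $t=\lceil\delta s\rceil$ of them are edges. For large $p$,
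$$P_0(E)\le\binom{\lfloor s/\delta\rfloor}{t}\frac{(k-t)!}{k!}\le\Big(\frac{e^2}{\delta^2k}\Big)^t\le p^{-\delta s/2}.$$
By (F6), $P_1(E)\le C(1+\mathcal I_n)/(\delta\log p)$. This is at most $\delta$ for small $c$ and large $p_0$. The average of ${\rm FDR}+{\rm FNR}$ is therefore at least $(1-\delta)^2\ge1-\beta$. $\square$

### A.4 Proof of Proposition 1

Normalize $\omega_{j1}=1$ for all $j$. The statistic $T=n\|\widehat\Sigma_{jk}\|_{\mathcal S}^2$ has mean at most $C(1+n\|R_{jk}\|^2)$. Its p-value in FJQ is at least the $\chi^2_1$ tail probability at $T/\hat\lambda_1$, where $\hat\lambda_1$ is the top eigenvalue of their operator $\widehat\Gamma_{jk}$.

Evaluating that operator on $\phi_{j1}\otimes\phi_{k1}$ gives $\hat\lambda_1\ge1-o_{\rm p}(1)$. Hence $\log(1/{\rm pv})=o_{\rm p}(\log p)$ for each edge, with bounds that do not depend on the edge.

Let $s$ be the number of edges and fix $\delta\in(0,1)$. If the false discovery proportion is at most $1-\delta$, there are at most $s/\delta$ rejections. The rule of FJQ then rejects only p-values of at most $s/(\delta Q)\le p^{-\epsilon/2}$. The expected fraction of edges with such p-values tends to zero. So ${\rm FDR}+{\rm FNR}\ge1-\delta-o(1)$. $\square$

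### A.5 Proofs of Corollaries 1 and 2

With $a=1+n\rho^2$, we have $\sum_{r\le d}(a+r^2/n)^{-1}\asymp a^{-1}\min(d,\sqrt{na})$. This gives Corollary 1. Remark 2 follows from (S.1) and $\sum_{r\le n}(a+r)^{-1}\asymp\log(1+n/a)$.

The limit in Corollary 2 follows by monotone convergence. For $\upsilon\le1/2$, split (3) at the index $r_*$ where $n\rho_r^2\asymp w_r$. This index has order $n^{1/(1+\upsilon)}$ if $\gamma=0$, and $n^{1/(1+2\upsilon)}$ if $\gamma>0$. Summing the two parts gives $\mathcal I_n\asymp n\sum_{r\le r_*}r^{-2\upsilon}$, from which the table follows. $\square$

## B Additional technical proofs

### B.1 Proof of Lemma A1

Normalize $\omega_r=1$. Write the data in the eigenbasis as $(G_1\Sigma_1^{1/2},G_2\Sigma_2^{1/2})$, where $G_1$ has $r$ columns. Put $\sigma=s_{\min}(G_1)/\sqrt m$ and $\tau=\|G_2\Sigma_2^{1/2}\|/\sqrt m$. For any $f$,
$$\|\Sigma^{1/2}f\|\le\sigma^{-1}(\|\widehat\Sigma^{1/2}f\|+\tau\|f\|)+\|f\|.$$
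Thus $\Lambda_r\le C(1+\sigma^{-2})(1+\tau^2)$. The two factors are independent, $\|\Sigma_2\|\le1$ and ${\rm tr}\,\Sigma_2\le Kr$. So (F3) gives (i).

For (ii), rows beyond the rank of $\Sigma$ vanish, so we may assume $\omega_r>0$. The squared norm in question is at most $\Lambda_r(1+\omega_r/\hat\omega_r)$. The min–max principle gives $\hat\omega_r\ge\sigma^2\omega_r$, which proves (ii).

For (iii), normalize $\omega_1=1$. Then $\mathbb E\|\widehat\Sigma-\Sigma\|_{\mathcal S}^2\le C/m$, and the first eigengap is at least $1/K$. The Weyl and Davis–Kahan inequalities give the claim. $\square$

### B.2 Proof of Lemma A2

Truncating the spectrum preserves Condition 2, and the nonzero sample eigenvalues are almost surely simple. By passing to a limit, we may therefore work in finite dimension.

Normalize $\omega_r=1$ and put $\eta=\kappa(r/m+m^{-1/2})\le2/\kappa$. For $\theta\in[\eta,\pi]$, let $\zeta=e^{{\rm i}\theta}$ and $b=\theta^{-2}+r/\theta\le2m/\kappa$.

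By Condition 2, $\sum_l\min(\omega_l,1)\le Cr$, and the eigenvalues in $[1/2,2]$ are $c/r$-separated. Hence
$$B:=\sum_l\omega_l|\omega_l-\zeta|^{-2}\le Cb.$$
Define
$$g=1-m^{-1}{\rm tr}\{\Sigma(\Sigma-\zeta)^{-1}\},\qquad z=\zeta g.$$
Then $|g'(\theta)|\le B/m$, $|g(\pi)-1|\le Cr/m$ and ${\rm Im}\,g=-B\sin\theta/m$. It follows that $|g-1|\le C/\kappa$ and that $\arg z=\theta+\arg g$ lies in $[(1-C/\kappa)\theta,\theta]$. In particular, $|x-z|\ge c\theta(1+x)$ for all $x\ge0$.

*Step 1: comparison of resolvents.* Put
$$\mathcal R=(\widehat\Sigma-z)^{-1},\qquad\mathcal R_0=(g\Sigma-z)^{-1},\qquad\Delta={\rm tr}(\widehat\Sigma\mathcal R)-m(1-g)=z\,{\rm tr}(\mathcal R-\mathcal R_0).$$
Gaussian integration by parts gives
$$\mathbb E(\widehat\Sigma\mathcal R)=\Sigma\,\mathbb E\{\mathcal R-m^{-1}{\rm tr}(\widehat\Sigma\mathcal R)\mathcal R-m^{-1}\widehat\Sigma\mathcal R^2\}.$$
Since $\widehat\Sigma\mathcal R=\mathbf I+z\mathcal R$, this rearranges to
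$$\mathbb E\mathcal R-\mathcal R_0=m^{-1}\mathcal R_0\Sigma\,\mathbb E(\Delta\mathcal R+\widehat\Sigma\mathcal R^2). \tag{S.3}$$

Let $B_1={\rm tr}(\widehat\Sigma|\mathcal R|^2)$, $B_2={\rm tr}(\Sigma|\mathcal R|^2)$ and $D=\theta(\mathbb E|\Delta|^2)^{1/2}$. The identity $B_1{\rm Im}\,z=B\sin\theta+{\rm Im}\,\Delta$ gives
$$B_1\le Cb(1+\theta|\Delta|)\qquad\text{for }\theta\le\pi/2.$$
The inequality $|x-z|^{-2}\le C(x|x-z|^{-2}+1)/(1+x)$ gives
$$B_2\le C\{\Lambda_rB_1+(\Lambda_r+K)r\}.$$
For $\theta\ge\pi/2$, the term containing $B_1$ can be omitted. By Lemma A1(i), $\mathbb EB_2\le Cb(1+D)$ for all $\theta$, and $\mathbb EB_2\le Cb$ at $\theta=\pi$.

The Poincaré inequality and the trace of (S.3) give, respectively,
$${\rm Var}\,\Delta\le\frac{4|z|^2}{m}\mathbb E\,{\rm tr}(\Sigma\widehat\Sigma|\mathcal R|^4)\le\frac{C\,\mathbb EB_2}{m\theta^2},\qquad|\mathbb E\Delta|\le\frac Cm\mathbb E\{(|\Delta|+\theta^{-1})(bB_2)^{1/2}\}.$$
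Thus $D\le C(1+D)(\mathbb EB_2/m)^{1/2}$. For large $\kappa$, this forces $D(\pi)<1$ and rules out $D(\theta)=1$ for every $\theta$. By continuity, $D<1$ throughout, and so
$$D\le C(b/m)^{1/2}\qquad\text{on }[\eta,\pi]. \tag{S.4}$$

*Step 2: location in the spectrum.* Take $\theta=\eta$ and $y={\rm Im}\,z=\eta\{1+O(\kappa^{-1})\}$. We have $(\mathcal R_0)_{rr}={\rm i}\eta^{-1}\{1+O(\kappa^{-1})\}$. By (S.3) and (S.4),
$$|\mathbb E\mathcal R_{rr}-(\mathcal R_0)_{rr}|\le C/(m\eta^3)\le C/(\kappa^2\eta).$$
Taking imaginary parts, and summing over a full eigenbasis of $\widehat\Sigma$, we obtain
$$\mathbb E\sum_l\langle\hat\phi_l,\phi_r\rangle^2\frac{y^2}{|\hat\omega_l-z|^2}\ge1-\frac C\kappa.$$
The fraction is at most one, and is at most $1/2$ outside $\mathcal L=\{l:|\hat\omega_l-{\rm Re}\,z|\le y\}$. Also $\hat\omega_l\le2$ on $\mathcal L$. Markov's inequality therefore gives $\sum_{l\in\mathcal L}A_{lr}^2\ge1/4$ with probability at least $1-C/\kappa$.

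*Step 3: location in rank.* We use an elementary form of Pleijel's formula. For $x\ge0$ and $u=|u|e^{{\rm i}t}$ with $0<t\le1/2$,
$$\Big|\pi I(x>|u|)-\arg\Big(1-\frac xu\Big)-t\,{\rm Re}\frac{x}{x-u}\Big|\le\frac{Ct^2x|u|}{|x-u|^2}. \tag{S.5}$$
To check this, take $|u|=1$. If $|x-1|\le t$, the left side is bounded and the right side is bounded below. Otherwise, apply Taylor's formula at $t$ to $f(\tau)=\arg(1-xe^{-{\rm i}\tau})$. Here $f(0+)=\pi I(x>1)$, $f'(t)=-{\rm Re}\{x/(x-u)\}$ and $|f''|\le4x/|x-u|^2$ on $(0,t]$.

Let $F(\theta)=\sum_l\arg(1-\hat\omega_l/z)-\sum_l\arg(1-\omega_l/\zeta)$. Then $F(\pi)=0$ and
$$F'=-{\rm Im}\{\Delta z'/z+m(1-g)g'/g\}.$$
Consequently,
$$F(\eta)=\int_\eta^\pi{\rm Im}(\Delta z'/z)\,{\rm d}\theta+m\{{\rm Im}\,g(\eta)-\arg g(\eta)\}.$$
At $\theta=\eta$, sum (S.5) over $x=\hat\omega_l$ with $u=z$, and over $x=\omega_l$ with $u=\zeta$, and subtract. With $\hat r=\#\{l:\hat\omega_l>|z|\}$, this gives
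$$|\hat r-r+1|\le C\Big\{\int_\eta^\pi|\Delta|\,{\rm d}\theta+\eta|\Delta|+\eta^2(B+B_1)+m|{\rm Im}\,g-{\rm Re}\,g\,\arg g|\Big\}.$$
The last term is at most $Cm|{\rm Im}\,g|^3\le C\eta^2B$. By (S.4), the integral has bounded expectation.

Every $l\in\mathcal L$ satisfies $|l-\hat r|\le|\mathcal L|\le C\eta^2B_1$. Altogether,
$$\mathbb E\max_{l\in\mathcal L}|l-r|\le C\eta^2b(\eta)=C(1+\eta r)\le C\kappa(1+r^2/m).$$
So $\mathcal L\subset\mathcal L_r$ with probability at least $1-C/\kappa$. $\square$

### B.3 Proof of Lemma A3

First consider a linear sum $\sum\varepsilon_rv_r$ that contains $k$ disjoint groups, each with $\sum\|v_r\|^2\ge\tau$. A group sum $Y$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(\|Y\|^2\ge\tau/2)\ge1/12$.

Hence at least $k/24$ of the group sums are this large, except with probability $C/k$. Multiplying each group sum by a fresh sign does not change the law. Applying (F4) conditionally, we obtain
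$$\mathbb P\Big(\Big\|\sum\varepsilon_rv_r\Big\|^2<\tau/2\Big)\le Ck^{-1/2}. \tag{S.6}$$

Now take $\delta=1/(16k^5)$. Greedily form $k$ groups of rows, each of $t$-mass at least $t/(2k)$. Within each row group $\mathcal G$, form $k^4$ groups of columns, each of mass at least $t/(4k^5)$.

Apply (S.6) to the vectors $(v_{rr'})_{r\in\mathcal G}$ in the direct sum space. Except with probability $k\cdot Ck^{-2}$, every row group satisfies
$$\sum_{r\in\mathcal G}\Big\|\sum_{r'}\varepsilon'_{r'}v_{rr'}\Big\|^2\ge \frac t{8k^5}.$$
Given $\varepsilon'$, a second application of (S.6) proves the claim with total failure probability $Ck^{-1/2}$. Choose $k$ large. $\square$

### B.4 Proof of Lemma A4

*Step 1: one block.* For a block of length $v$ starting at $r$, put $M_{\mathcal B}=G_{\mathcal B}\Omega_{\mathcal B}G_{\mathcal B}^{\rm T}$. We show that
$${\rm MI}(M_{\mathcal B};G'_{\mathcal B})\le C\min(nv\rho_r^2,\ n^2\rho_r^4). \tag{S.7}$$
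Within this step we drop the subscripts $\mathcal B$ and write $\rho=\rho_r$. Revealing $(G,O)$ bounds the information by $-\frac12nv\log(1-\rho^2)$, which gives the first estimate.

Suppose the block is mixed. The operator $f\mapsto\mathbb E\{f(G')\mid G\}$ projects onto functions invariant under right rotations, and then multiplies the $k$th Wiener chaos by $\rho^k$. The invariant part of that chaos has the same dimension as the space of invariant homogeneous polynomials of degree $k$.

By the first fundamental theorem for the orthogonal group, the invariant polynomials are generated by the $n(n+1)/2$ inner products of the rows. The operator therefore has squared Hilbert–Schmidt norm at most $(1-\rho^4)^{-n(n+1)/2}$. This squared norm equals one plus the $\chi^2$ divergence of $(G,G')$ from independence. Its logarithm bounds ${\rm MI}(G;G')$, and (S.7) follows.

Suppose the block is not mixed, so that $v\le n$. Compare the law of $G'$ given $M$ with $N\{0,(1-\rho^2)\mathbf I\}$, and use ${\rm KL}\le\log(1+\chi^2)$. This gives
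$${\rm MI}(M;G')\le\mathbb E\log\mathbb E\big(e^{\vartheta\langle G,\widetilde G\rangle}\mid M\big),\qquad\vartheta=\frac{\rho^2}{1-\rho^2}, \tag{S.8}$$
where $\widetilde G$ is a conditionally independent copy of $G$.

Rescale so that $\Omega^{-1}=\mathbf I+E$ with $0\preceq E\preceq(3v/r)\mathbf I$. Given $M$, write $G\Omega^{1/2}=X_0V$, where $X_0$ is a fixed $n\times v$ root of $M$, and put $S=X_0^{\rm T}X_0$. The orthogonal matrix $V$ has density proportional to $e^{-U}$, where
$$U(V)=\tfrac12{\rm tr}\{V^{\rm T}(S-n\mathbf I)VE\}.$$

If $v\ge4$, then $v\le c_0r^2/n$, so $\|E\|\le3(c_0v/n)^{1/2}$. By (F3), $\|S-n\mathbf I\|\le9\sqrt{nv}$ with probability at least $1-2e^{-v/2}$. On this event, differentiating twice along geodesics gives
$$\|{\rm Hess}\,U\|\le2\|S-n\mathbf I\|\,\|E\|\le54c_0^{1/2}v\le v/16.$$
Thus (F1) applies on each of the two components of the orthogonal group.

On each component $\mathbb EV=0$, because $U$ is unchanged by flipping an even number of columns. The map $V\mapsto\langle G,\widetilde G\rangle$ is linear and $C\sqrt v\|S\|$-Lipschitz. So on this event the logarithm in (S.8) is at most $C\vartheta^2\|S\|^2$.

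In all other cases, $\langle G,\widetilde G\rangle$ is symmetric and bounded by $Cv\|S\|$, so the logarithm is at most $C\vartheta^2v^2\|S\|^2$. Since $\mathbb E\|S\|^4\le Cn^4$, the right side of (S.8) is at most $C\vartheta^2n^2(1+v^2e^{-v/4})$. This proves (S.7).

*Step 2: the near blocks.* Put $\mu=\min(\sqrt n,1/\rho_n)$. Call a block *near* if it starts at or before $5n\mu$, and *far* otherwise.

Consider a block starting at $r\le n$. By (S.7), its information is at most $Cw_r$ times the $r$th term of (3). If $r>1$, the preceding block has at least $cw_r$ indices, each with a term at least as large. Since also $w_1\le3$, these blocks contribute at most $C\mathcal I_n$ in total.

Each remaining near block contributes at most $Cn^2\rho_n^4$. Apart from a final cut block, these have length of order $n+\gamma r$. Their number is therefore at most $C\{1+\int_1^\mu(1+\gamma y)^{-1}{\rm d}y\}$.

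For $x\ge n/\mu$ we have $x^2/n\ge\max(1,n\rho_n^2)$. Substituting $x=n/y$ gives
$$\mathcal I_n\ge\frac{n^2\rho_n^4}{3}\int_{n/\mu}^n\frac{{\rm d}x}{\gamma x+x^2/n}=\frac{n^2\rho_n^4}{3}\int_1^\mu\frac{{\rm d}y}{1+\gamma y}.$$
Together with (S.1), this shows that all near blocks contribute at most $C\mathcal I_n$.

*Step 3: the far blocks.* We may assume that far blocks exist. Let $G_F,G'_F,M_F$ be the corresponding parts of $G,G',M$. The chain rule and the independence of the blocks give
$${\rm MI}(M;M')\le{\rm MI}(M;G')\le C\mathcal I_n+{\rm MI}(M;G'_F).$$
The matrix $G'_F$ can be generated from $\rho_nG_F+(1-\rho_n^2)^{1/2}Z_F$ by adding independent noise and rotations. Let $M_0$ be the contribution of the first $5n$ components to $M$. By (F5) and data processing,
$${\rm MI}(M;G'_F)\le\rho_n^2\,{\rm MI}(M;G_F)\le\rho_n^2\,{\rm MI}(M_0+M_F;M_F). \tag{S.9}$$
We now show that the randomness of $M_0$ hides $M_F$.

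Write the first $5n$ columns of $G\Omega^{1/2}$ in polar form as $M_0^{1/2}V$. Given $V$, the matrix $M_0$ is Wishart with $5n$ degrees of freedom and scale $\Psi$, where
$$\Psi^{-1}=V{\rm diag}(r^2)_{r\le5n}V^{\rm T}\preceq25n^2\mathbf I.$$
Thus $H=\Psi^{-1/2}M_0\Psi^{-1/2}$ is standard Wishart and independent of $(V,M_F)$. The inverse Wishart moments are $\mathbb EH^{-1}=(4n-1)^{-1}\mathbf I$ and $\mathbb EH^{-2}\preceq Cn^{-2}\mathbf I$.

Bernstein's inequality on a net of the sphere gives
$$\tau^2:=\mathbb E\|M_F-\mathbb EM_F\|^2\le C\Big\{n\sum_{r>5n\mu}r^{-4}+n^2(n\mu)^{-4}\Big\}\le Cn^{-2}\mu^{-3}.$$
The integer $\ell=\lceil\|M_F-\mathbb EM_F\|/\tau\rceil$ has $\mathbb E\ell^2\le4$, and hence bounded entropy. Put
$$\Delta=\Psi^{-1/2}(M_F-\mathbb EM_F+\ell\tau\mathbf I)\Psi^{-1/2}.$$
Then $\Delta\succeq0$ and $\mathbb E\|\Delta\|_{\rm F}^2\le Cn^5\tau^2\le Cn^3\mu^{-3}$.

Let $q$ be the density of $H$. Using $q$ as the reference law, and $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain
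$$\begin{aligned}{\rm MI}(\Delta;H+\Delta\mid V,\ell)&\le\mathbb E\log\frac{q(H)}{q(H+\Delta)}\\&=\tfrac12\mathbb E\{{\rm tr}\,\Delta-(4n-1)\log\det(\mathbf I+H^{-1}\Delta)\}\\&\le n\,\mathbb E\,{\rm tr}(H^{-2}\Delta^2)\le Cn^2\mu^{-3}.\end{aligned}$$
Since $V$ is independent of $M_F$ and $\ell$ has bounded entropy, ${\rm MI}(M_0+M_F;M_F)\le C(1+n^2\mu^{-3})$.

The right side of (S.9) is therefore at most $C(n^{1/2}\rho_n^2+n^2\rho_n^5)$. By (S.1), this is at most $C(\mathcal I_n^{1/2}+\mathcal I_n)$. $\square$
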